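# On joint recovery of block sparse signals with a hidden common partition via collaborative matching pursuit

Claude

*Autonomous unpublished manuscript*

**Keywords:** Compressed sensing; Block sparsity; Unknown partition; Generalized matching pursuit; Semidefinite programming

## Abstract

Block sparse recovery methods save measurements because they are told where the blocks are, or at least which coordinates are neighbors. We show that this information is unnecessary when enough signals share the same blocks.

Consider $T$ signals in $\mathbb R^n$, each supported on at most $K$ blocks, of total length at most $s\le n/2$, from one hidden partition. The blocks are arbitrary sets of arbitrary sizes, and the nonzero values are arbitrary. Each signal is observed through its own $(1+\epsilon)s$ Gaussian measurements, with noise independent of the matrices. Suppose that $s\gtrsim K+\log(nT)$ and $T\gtrsim(n/s)^2\log(2K)$, where $\gtrsim$ hides a large fixed power of $\epsilon^{-1}\log(en/s)$. We give a polynomial-time pursuit that, with high probability, stably recovers all but an $\epsilon$ fraction of the signals. Recovery is exact in the noise-free case.

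With unlimited computation, $T\gtrsim(n/s)\log(2K)$ suffices. When $n/s$ is a sufficiently large integer, depending on $\epsilon$, this last bound is also necessary for stable recovery, up to the hidden factor.

## 1. Introduction

In compressed sensing (CS) [1], a signal $\mathbf x\in\mathbb R^n$ with at most $s$ nonzero entries is estimated from

$$\mathbf y=\mathbf{\Phi x}+\mathbf v, \tag{1}$$

where $\mathbf\Phi\in\mathbb R^{m\times n}$ and $\mathbf v$ is noise. Even a decoder that knows the support needs $m\ge s$. Robust recovery with an unknown support needs $m$ of order $s\log(n/s)$ [2].

The logarithm can be removed when the nonzero entries fill a few long blocks of a known partition. Greedy and convex methods for this model were analyzed in [3–5], and message passing approaches the limit $m=s$ as the block length grows [6]. Qi et al. [8] extended generalized orthogonal matching pursuit (gOMP) [7] to blocks. Their algorithm, BgOMP, selects $N$ blocks per iteration and recovers block $K$-sparse signals when the block restricted isometry constant satisfies $\delta_{NK+1}<1/\sqrt{K/N+1}$.

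All these methods take the partition as input. In the experiments of [8], accuracy drops when the assumed block size is wrong, and the ECG and image data come with no given partition. That paper leaves arbitrary block sizes as future work. The underlying question is how much of the gain from block sparsity survives when the blocks are unknown.

Several partial answers exist.

Unknown block boundaries can be handled when the clusters are contiguous in a known order or graph [9–11]. If the blocks are arbitrary sets, one signal reveals no structure, because its support could itself be a block. Several signals are then needed. Procedures that learn groups from several signals were proposed in [12–14]. To our knowledge, they have no guarantee of recovery from $O(s)$ measurements per signal.

The closest guarantees concern more restricted models. Baron et al. [15] showed that $s+1$ measurements per signal suffice, in the limit of many signals, when all signals have the same support and Gaussian coefficients. Ramesh et al. [16] approximately recover several disjoint supports, even with $m<s$, when each signal occupies exactly one of them and has random coefficients. In both models a signal uses one block, and its whole support is repeated many times. With $K>1$ blocks per signal, no support need occur twice.

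We study $T$ signals with a common hidden partition, observed as

$$\mathbf y_t=\mathbf\Phi_t\mathbf x_t+\mathbf v_t,\qquad t=1,\dots,T. \tag{2}$$

Each signal occupies at most $K$ blocks of total length at most $s\le n/2$. The matrices $\mathbf\Phi_t$ are independent and have independent $N(0,1)$ entries. The signals and noise vectors are arbitrary, but are fixed before the matrices are drawn. For $0<\epsilon\le1/2$, put

$$q=n/s,\qquad \lambda=\lceil C_0\,\epsilon^{-1}\log(eq)\rceil, \tag{3}$$

where $C_0$ is a sufficiently large absolute constant. Our contributions are the following.

- We propose collaborative generalized matching pursuit (CgMP), a polynomial-time algorithm that is not given the partition. Suppose that $m\ge(1+\epsilon)s$ and
$$s\ge\lambda^{150}\big(K+\log(nT)\big),\qquad T\ge\lambda^{150}q^2\log(2K). \tag{4}$$
Then, with probability at least $1-n^{-2}$, at least $(1-\epsilon)T$ of its outputs satisfy
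$$\|\hat{\mathbf x}_t-\mathbf x_t\|_2\le\frac{500}{\epsilon}\,\nu_t,\qquad \nu_t=\frac{\|\mathbf v_t\|_2}{\sqrt s}. \tag{5}$$
The result extends to supports with a short boundary in a hidden graph of bounded degree.

- We determine how many signals are needed for (5) at this measurement rate, up to a power of $\lambda$, when $q$ is a sufficiently large integer. The answer is $q\log(2K)$, and it is attained by an exponential-time variant of CgMP. In particular, for fixed $\epsilon$ and such a fixed $q$, the order $\log(2K)$ in (4) is optimal.

The exponents are large and have not been optimized. The results are asymptotic, and we report no simulations.

Section 2 defines the signal models and Section 3 describes the algorithm. Sufficient conditions are proved in Section 4 and necessary conditions in Section 5. Section 6 concludes the paper.

We write $[n]=\{1,\dots,n\}$. The restriction of $\mathbf x$ to a set $S$ is $\mathbf x_S$, and $\sigma_k(\mathbf x)$ is the Euclidean norm of $\mathbf x$ after its $k$ largest entries in modulus are deleted. For a matrix $\mathbf M$, row $i$ is $\mathbf M_i$, the norms $\|\mathbf M\|_1$ and $\|\mathbf M\|_\infty$ are entrywise, and $\mathrm{Diag}(\mathbf M)$ is the diagonal part. The $n\times T$ all-ones matrix is $\mathbf J$. Logarithms are natural unless a base is shown.

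## 2. Hidden block sparsity and clustered supports

### 2.1. Hidden block sparsity

**Definition 1.** The signals $\mathbf x_1,\dots,\mathbf x_T$ are *hidden block $(K,s)$-sparse* if there is a partition of $[n]$ such that each $\mathbf x_t$ is supported in a union $S_t$ of at most $K$ blocks, with $|S_t|\le s$.

The blocks need not be intervals or have equal sizes. Entries inside an active block may vanish, and their dynamic range is unrestricted.

### 2.2. Clustered supports

The proof uses only one consequence of this model. For a positive integer $d$, let $\mathcal P_d$ be the set of symmetric $n\times n$ matrices with entries in $[0,1/d]$ and row sums at most $1$.

**Definition 2.** Let $\eta=\lambda^{-28}$. The signals are *$d$-clustered* if there are sets $S_t\supseteq\mathrm{supp}(\mathbf x_t)$ with $|S_t|\le s$, and a matrix $\mathbf P\in\mathcal P_d$, such that

$$\|\mathbf B-\mathbf{PB}\|_1\le\eta sT, \tag{6}$$

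where $\mathbf B\in\{0,1\}^{n\times T}$ has $B_{it}=1$ exactly when $i\in S_t$.

Thus a typical active coordinate has many companions that are usually active with it. The decoder does not know $\mathbf P$.

## 3. Description of CgMP algorithm

The parameters are

$$k=\lfloor s\lambda^{-3}\rfloor,\qquad p=\lfloor s\lambda^{-5}\rfloor,\qquad N=\lceil sT\lambda^{-4}\rceil,\qquad \theta=\lambda^{-11}. \tag{7}$$

The first $m_0=\lceil(1+\epsilon/2)s\rceil$ rows of $\mathbf\Phi_t$ form the *estimation matrix* $\mathbf A_t$, with measurements $\mathbf y_t^0$. The following rows form $3\lambda^4$ *test matrices* $\mathbf G_t^j$ of $p$ rows each, with measurements $\mathbf y_t^j$. Under the hypotheses of our theorems, this uses at most $m_0+3s/\lambda\le(1+\epsilon)s$ rows.

Correlations are converted to scores by $\psi(h)=1-\sqrt2\,e^{-h^2/2}$. This function is $1$-Lipschitz and takes values in $[1-\sqrt2,1]$. For $g\sim N(0,1)$,

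$$\mathbb E\,\psi(\mu+g)=1-e^{-\mu^2/4}. \tag{8}$$

Given a score matrix $\mathbf W\in\mathbb R^{n\times T}$, define

$$F(\mathbf D)=\max_{\mathbf X\in\mathcal P_d,\ \mathbf X\succeq0}\big\langle\mathbf X,\ (\mathbf W-\mathbf D)(\mathbf W-\mathbf D)^\top-\mathrm{Diag}(\mathbf{WW}^\top)\big\rangle. \tag{9}$$

CgMP maintains a set $\Lambda\subseteq[n]\times[T]$ of selected pairs. We write $\Lambda_t=\{i:(i,t)\in\Lambda\}$. Each iteration looks for $\mathbf D,\mathbf Q\in[0,1]^{n\times T}$ such that

$$\mathbf D\ge\theta\mathbf Q\ \text{entrywise},\qquad \mathbf Q=0\ \text{on }\Lambda,\qquad\langle\mathbf Q,\mathbf J\rangle=N, \tag{10}$$

$$\langle\mathbf D,\mathbf J\rangle\le\langle\mathbf W,\mathbf J\rangle+\eta sT, \tag{11}$$

$$F(\mathbf D)\le\eta^2sT. \tag{12}$$

**Algorithm 1. The CgMP algorithm.**

**Input:** $(\mathbf y_t,\mathbf\Phi_t)_{t\le T}$, $s$, $\epsilon$, $d$.

**Initialize:** $\Lambda=\emptyset$.

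**For** $j=1,\dots,3\lambda^4$:

1. For each $t$, minimize $\|\mathbf y_t^0-\mathbf A_t\mathbf z\|_2+\sqrt\lambda\,\|\mathbf z_{\Lambda_t^c}\|_1$. Obtain $\mathbf z_t$ by keeping the $s$ entries of largest modulus of a minimizer.
2. Compute $\mathbf r_t=\mathbf y_t^j-\mathbf G_t^j\mathbf z_t$ and $\mathbf h_t=\big((\mathbf G_t^j)^\top\mathbf r_t+p\mathbf z_t\big)/\|\mathbf r_t\|_2$. Column $t$ of $\mathbf W$ is $\psi(\mathbf h_t)$, or zero if $\mathbf r_t=\mathbf 0$.
3. Find $\mathbf D,\mathbf Q$ satisfying (10)–(12). If there are none, leave the loop.
4. Add to $\Lambda$ the positions of the $N$ largest entries of $\mathbf Q$.

**Output:** $\hat{\mathbf x}_t=\mathbf z_t$ for every $t$.

Like gOMP, the algorithm selects $N$ positions at a time. With so few measurements, however, individual correlations are too noisy to rank, and Step 3 pools them.

The idea is as follows. Up to a small error, $\mathbf W$ is noise plus a nonnegative matrix that vanishes off the supports. Any nonnegative $\mathbf D$ with nearly the same total mass and block averages must also nearly vanish off the active blocks. Since the blocks are unknown, (12) tests all positive semidefinite averaging matrices at once. The partition is never estimated during the iterations.

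Step 1 is a second-order cone program. Step 3 becomes a semidefinite program of polynomial size after dualizing (9) and taking a Schur complement. We regard these programs as solved exactly; see Remark 3.

Several ingredients are borrowed. Step 1 combines the square-root lasso [17] with modified-CS [18], and Step 2 uses a debiased estimate [19]. Formula (9) adapts the $k$-means relaxation of [20], with a diagonal correction in the spirit of [21]. Replacing an unknown object by one that passes the same tests is familiar from regularity and dense model theorems [22].

## 4. Recovery condition analysis

Put $\omega=\eta^2/\lambda=\lambda^{-57}$. The lemmas concern $d$-clustered signals and assume

$$\lambda^{120}\le d\le n,\qquad s\ge\lambda^{120}\log(nT),\qquad T\ge\lambda^{120}q\log(en/d). \tag{13}$$

The semidefinite test also requires

$$T\ge\lambda^{120}q^2\log(en/d). \tag{14}$$

The first two lemmas control Step 1.

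**Lemma 1.** *With probability at least $1-n^{-4}$, for all $t$ and all $\mathbf u\in\mathbb R^n$,*

$$\frac{\epsilon\sqrt s}{10}\|\mathbf u\|_2\le\|\mathbf A_t\mathbf u\|_2+\sqrt\lambda\,\|\mathbf u_{S_t^c}\|_1,\qquad\|\mathbf A_t\mathbf u_{S_t}\|_2\le3\sqrt s\,\|\mathbf u_{S_t}\|_2. \tag{15}$$

**Lemma 2.** *If (15) holds and $|\Lambda_t\setminus S_t|\le k$, then*

$$\|\mathbf z_t-\mathbf x_t\|_2\le\frac{250}\epsilon\Big(\sigma_k\big((\mathbf x_t)_{\Lambda_t^c}\big)+\nu_t\Big). \tag{16}$$

Proof: See Appendix A for both lemmas.

In a given iteration, call signal $t$ *accurate* if $\mathbf z_t$ satisfies (5), *spoiled* if $|\Lambda_t\setminus S_t|>k$, and *live* if it is neither.

**Lemma 3.** *Fix an iteration. Condition on the estimation matrices and all earlier test matrices, and assume (15). Then $\mathbf W=\mathbf E+\mathbf\Delta+\mathbf Z$, where $0\le\mathbf E\le\mathbf B$ entrywise and $\|\mathbf\Delta\|_\infty\le\sqrt2$. Given the residuals $\mathbf r_t$, the entries of $\mathbf Z$ are independent and centered, and each lies in an interval of length $\sqrt2$. Moreover, with probability at least $1-n^{-4}$:*

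*(a) $\|\mathbf\Delta\|_1\le5\omega sT$;*

*(b) for every live $t$, at least $k$ indices $i\notin\Lambda_t$ have $E_{it}\ge\theta$.*

Proof: See Appendix B.

**Lemma 4.** *Let $\mathbf Z\in\mathbb R^{n\times T}$ have independent centered entries, each lying in an interval of length $\sqrt2$. With probability at least $1-3n^{-4}$,*

$$|\langle\mathbf Z,\mathbf J\rangle|\le\omega sT, \tag{17}$$

$$|\langle\mathbf M,\mathbf{XZ}\rangle|\le\omega\big(\|\mathbf M\|_1+sT\|\mathbf M\|_\infty\big)\quad\text{for all }\mathbf M\in\mathbb R^{n\times T},\ \mathbf X\in\mathcal P_d. \tag{18}$$

*If (14) holds, then with probability at least $1-2n^{-4}$,*

$$\Big|\sum_{i\ne l}X_{il}\langle\mathbf Z_i,\mathbf Z_l\rangle\Big|\le\omega sT\quad\text{for all }\mathbf X\in\mathcal P_d. \tag{19}$$

Proof: See Appendix C.

The next lemma is the key step. Call a pair $(i,t)$ *false* if $i\notin S_t$, and *true* otherwise.

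**Lemma 5.** *Suppose that the conclusions of Lemma 3 and (17)–(19) hold in an iteration.*

*(a) If at least $\epsilon T/2$ signals are live, then (10)–(12) are feasible.*

*(b) For every feasible $(\mathbf D,\mathbf Q)$, Step 4 selects at most $\lambda^{-8}sT$ false pairs.*

Proof: See Appendix D.

We can now state the general result.

**Theorem 1.** *Let the signals in (2) be $d$-clustered, let $m\ge(1+\epsilon)s$, and assume (13) and (14). With probability at least $1-n^{-2}$, at least $(1-\epsilon)T$ outputs of CgMP satisfy (5).*

**Proof.** Each iteration uses new test matrices, so Lemmas 3 and 4 apply conditionally on the past. Together with Lemma 1, their conclusions hold throughout the run, except with probability at most $(18\lambda^4+1)n^{-4}\le n^{-3}$.

By Lemma 5(b), each execution of Step 4 adds at least

$$N-\lambda^{-8}sT\ge\tfrac12\lambda^{-4}sT$$

new true pairs. There are at most $sT$ true pairs. Hence Step 4 is executed at most $2\lambda^4$ times, and the loop ends because Step 3 is infeasible. By Lemma 5(a), fewer than $\epsilon T/2$ signals are live at that moment.

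At most $2\lambda^{-4}sT$ false pairs are selected in total. Each spoiled signal accounts for more than $k\ge s\lambda^{-3}/2$ of them. So at most $4T/\lambda\le\epsilon T/2$ signals are spoiled. All remaining signals are accurate. ∎

Specializing to partitions gives the main result.

**Theorem 2.** *Let the signals in (2) be hidden block $(K,s)$-sparse, let $m\ge(1+\epsilon)s$, and assume (4). Run CgMP with $d=\lfloor\eta s/K\rfloor$. With probability at least $1-n^{-2}$, at least $(1-\epsilon)T$ outputs satisfy (5).*

**Proof.** Let $\mathbf P$ average over each block of size at least $d$, and vanish on the smaller blocks. Then $\mathbf P\in\mathcal P_d$. Only active blocks of size less than $d$ contribute to $\mathbf B-\mathbf{PB}$, so

$$\|\mathbf B-\mathbf{PB}\|_1\le KdT\le\eta sT.$$

Also $d\ge\lambda^{120}$ and $\log(en/d)\le\log(2eqK\lambda^{28})\le\lambda\log(2K)$. Thus (4) implies (13) and (14), and Theorem 1 applies. ∎

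**Remark 1.** Both $s$ and $K$ are only upper bounds. One may take $s=\lfloor m/(1+\epsilon)\rfloor$, provided that $s\le n/2$, and then the largest $K$ allowed by (4). The actual sparsities and block sizes are not needed.

**Remark 2.** Lemma 1 does not use independence across $t$, so all signals may share one estimation matrix. Only the test rows, at most $3s/\lambda$ of them, must vary with the signal. Theorem 5(c) shows that some variation is necessary.

**Remark 3.** Approximate solvers suffice. An objective error of $\gamma\sqrt s$ in Step 1 replaces $\nu_t$ by $\nu_t+\gamma$ throughout. The feasible point constructed in Appendix D satisfies (11) and (12) with half of the allowed tolerance.

The same algorithm handles clusters whose boundaries move from signal to signal, such as intervals in a hidden order or regions of an image with scrambled pixels.

**Corollary 1.** *Let an unknown connected graph on $[n]$ have maximum degree $\kappa$. Suppose that each $\mathbf x_t$ is supported in a set of size at most $s$ with at most $K/\kappa$ boundary edges. If $m\ge(1+\epsilon)s$ and (4) holds, then the conclusion of Theorem 2 holds.*

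**Proof.** Root a spanning tree at a leaf, and repeatedly remove a minimal descendant subtree with at least $d$ vertices. Merge any remainder with the last piece. This partitions $[n]$ into connected pieces with sizes between $d$ and $\kappa d$.

Let $\mathbf P$ average over these pieces. A piece contributes to column $t$ of $\mathbf B-\mathbf{PB}$ only if it contains a boundary edge of $S_t$, and then it contributes at most $\kappa d$. Hence $\|\mathbf B-\mathbf{PB}\|_1\le KdT$, and we conclude as before. ∎

Without noise, the exceptional fraction can be replaced by a number that grows only polylogarithmically with $T$.

**Theorem 3.** *Let $T\ge2$ signals be hidden block $(K,s)$-sparse, with $\mathbf v_t=\mathbf 0$ and $m\ge(1+\epsilon)s$. Let $\lambda_*$ be the value of $\lambda$ in (3) with $\epsilon$ replaced by $\epsilon/\lceil\log_2T\rceil$. Assume that $s\ge\lambda_*^{150}(K+\log(nT))$, and put*

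$$T_0=\lambda_*^{150}q^2\log(2K).$$

*With probability at least $1-n^{-2}$, repeated runs of CgMP recover all but fewer than $T_0$ signals exactly, and identify which signals have been recovered.*

**Proof.** Make at most $R=\lceil\log_2T\rceil$ runs with parameter $\epsilon/R$. Use the same estimation matrices in all runs and new test matrices in each. The test rows number at most $3Rs/\lambda_*\le3\epsilon s/C_0$, so $m$ rows suffice.

In the last iteration of a run, almost surely, $\mathbf r_t=\mathbf 0$ if and only if $\mathbf z_t=\mathbf x_t$. Remove those signals, and start another run if at least $T_0$ remain.

The remaining set is independent of the unused test matrices. Thus, on the event (15) for the original family, the proof of Theorem 2 applies conditionally to each run. Each run at least halves the number of remaining signals, except with probability $n^{-3}$. Since $R\le\lambda_*\le n/2$, a union bound completes the proof. ∎

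**Corollary 2.** *In Theorem 3, suppose that the signals have no zero entries inside their active blocks. Suppose also that, for any two blocks, at least $T_0$ signals use exactly one of them. Then the hidden partition is identified exactly, with the same probability.*

**Proof.** Any two blocks are separated by a recovered signal. So two coordinates lie in the same block if and only if they belong to the same recovered supports. ∎

Finally, one factor of $q$ can be saved with more computation.

**Theorem 4.** *Replace (12) by*

$$\langle\mathbf W-\mathbf D,\mathbf{XB}'\rangle\le\eta sT\quad\text{for all }\mathbf X\in\mathcal P_d\text{ and }\mathbf B'\in\{0,1\}^{n\times T}\text{ with }\|\mathbf B'\|_1\le sT. \tag{20}$$

*For this exponential-time algorithm, Theorem 1 holds without (14), and Theorem 2 holds with $q$ in place of $q^2$ in (4).*

Proof: See the end of Appendix D.

## 5. Necessary conditions

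Let $\Gamma\ge1$. Call a decoder *$\Gamma$-stable* if, for all fixed hidden block $(K,s)$-sparse signals and all fixed noise vectors, with probability at least $2/3$ it achieves $\|\hat{\mathbf x}_t-\mathbf x_t\|_2\le\Gamma\nu_t$ for at least half of the signals. Its running time is unrestricted. Theorems 2 and 4 give such decoders with $\Gamma=500/\epsilon$.

**Theorem 5.** *Let $m\le2s$, and let $q=n/s$ be an integer larger than $(81\Gamma)^{40}$.*

*(a) A $\Gamma$-stable decoder for (2) can exist only if*

$$T>q\Big\lfloor1+\frac{\log K}{\log q}\Big\rfloor\ge\frac{q\log(2K)}{2\log q}.$$

*(b) If $K$ divides $s$, such a decoder can exist only if $s/K\ge\log q/(40\log(81\Gamma))$. This holds even when the partition is known.*

*(c) If all signals are measured with the same Gaussian matrix, no $\Gamma$-stable decoder exists for any $T$.*

Proof: See Appendix E.

**Remark 4.** Part (a) matches Theorem 4 up to a power of $\lambda$. Part (b) shows that the average block length $s/K$ must grow at least logarithmically with $q$. Condition (4) asks for a power of this logarithm.

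## 6. Conclusions

Under (4), a family of block sparse signals with a common hidden partition can be recovered stably and in polynomial time, apart from an $\epsilon$ fraction, from $(1+\epsilon)s$ Gaussian measurements per signal. This is within a factor $1+\epsilon$ of what is needed when every support is known. No contiguity, equality of block sizes or probabilistic model for the signals is required.

Three questions remain open. The first is whether polynomial-time methods need order $q^2$ signals when $q$ grows, or whether order $q$ suffices. The second is whether a single sensing matrix suffices when the coefficients have independent random signs, a case that Theorem 5(c) does not exclude. The third is how far the powers of $\lambda$ can be reduced.

## Appendix A. Proof of Lemmas 1 and 2

We drop the index $t$.

**Proof of Lemma 1.** We use Gordon's comparison in the form given in [23]. Let $f$ be continuous on the unit sphere, and let $\mathbf g\in\mathbb R^{m_0}$ and $\mathbf h\in\mathbb R^n$ be independent standard Gaussian vectors. For every real $c$,

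$$\Pr\Big\{\min_{\|\mathbf u\|_2=1}\big(\|\mathbf{Au}\|_2+f(\mathbf u)\big)<c\Big\}\le2\Pr\Big\{\|\mathbf g\|_2+\min_{\|\mathbf u\|_2=1}\big(\langle\mathbf h,\mathbf u\rangle+f(\mathbf u)\big)\le c\Big\}.$$

Take $f(\mathbf u)=\sqrt\lambda\|\mathbf u_{S^c}\|_1$. The minimum on the right is at least $-\rho(\mathbf h)$, where

$$\rho(\mathbf h)^2=\|\mathbf h_S\|_2^2+\sum_{i\notin S}\big(|h_i|-\sqrt\lambda\big)_+^2.$$

We have $\mathbb E\rho^2\le s+ne^{-\lambda/2}\le(1+\epsilon/16)s$ and $\mathbb E\|\mathbf g\|_2\ge\sqrt{m_0-1}\ge(1+\epsilon/5)\sqrt s$. Thus $\|\mathbf g\|_2-\rho(\mathbf h)$ has mean at least $\epsilon\sqrt s/6$. It is a $\sqrt2$-Lipschitz function of $(\mathbf g,\mathbf h)$. By Gaussian concentration, the first inequality in (15) fails with probability at most $2e^{-\epsilon^2s/900}$.

The submatrix of $\mathbf A$ with columns in $S$ has norm at most $\sqrt{m_0}+1.7\sqrt s\le3\sqrt s$, except with probability $e^{-s/5}$. A union bound over $t$, together with (13), proves the lemma. ∎

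**Proof of Lemma 2.** Let $H\subseteq S$ index the $k$ largest nonzero entries of $\mathbf x$ outside $\Lambda$, or all of them if there are fewer. Put

$$\mathbf x^*=\mathbf x_{\Lambda\cup H},\qquad\sigma=\|\mathbf x-\mathbf x^*\|_2,\qquad\mathbf w=\mathbf y^0-\mathbf{Ax}^*.$$

By (15), $\|\mathbf w\|_2\le\sqrt s(3\sigma+\nu)$. Write the minimizer in Step 1 as $\mathbf x^*+\mathbf u$. Comparing its objective with that of $\mathbf x^*$ gives

$$\|\mathbf{Au}\|_2+\sqrt\lambda\|\mathbf u_{(\Lambda\cup H)^c}\|_1\le2\|\mathbf w\|_2+\sqrt\lambda\|\mathbf u_H\|_1.$$

Now $S^c\subseteq(\Lambda\cup H)^c\cup(\Lambda\setminus S)$ and $|H\cup(\Lambda\setminus S)|\le2k$. Hence (15) yields

$$\frac{\epsilon\sqrt s}{10}\|\mathbf u\|_2\le2\|\mathbf w\|_2+\sqrt{2k\lambda}\,\|\mathbf u\|_2.$$

Since $\sqrt{2k\lambda}\le\sqrt{2s}/\lambda\le\epsilon\sqrt s/20$, we get $\|\mathbf u\|_2\le40(3\sigma+\nu)/\epsilon$. So the minimizer is within $121(\sigma+\nu)/\epsilon$ of $\mathbf x$. Keeping its $s$ largest entries at most doubles this distance, because $\mathbf x$ is $s$-sparse. ∎

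## Appendix B. Proof of Lemma 3

Consider one signal and drop the indices. Under the conditioning, $\mathbf e=\mathbf x-\mathbf z$ is fixed and has at most $2s$ nonzero entries. The residual is $\mathbf r=\mathbf{Ge}+\mathbf v'$, where $\mathbf v'$ is the noise on the test rows and $\|\mathbf v'\|_2\le\sqrt s\,\nu$.

Suppose first that $\mathbf e\ne\mathbf 0$. Put $\bar{\mathbf e}=\mathbf e/\|\mathbf e\|_2$ and $\mathbf u=\mathbf G\bar{\mathbf e}\sim N(0,\mathbf I_p)$. Then $\mathbf r=\|\mathbf e\|_2\mathbf u+\mathbf v'$ is almost surely nonzero. The matrix $\mathbf G(\mathbf I-\bar{\mathbf e}\bar{\mathbf e}^\top)$ is independent of $\mathbf u$. With an auxiliary independent $\zeta\sim N(0,1)$, the vector

$$\mathbf g=(\mathbf I-\bar{\mathbf e}\bar{\mathbf e}^\top)\frac{\mathbf G^\top\mathbf r}{\|\mathbf r\|_2}+\zeta\bar{\mathbf e}$$

is therefore standard Gaussian and independent of $\mathbf r$. Substituting $\mathbf z=\mathbf x-\mathbf e$ in Step 2 gives

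$$\mathbf h=\boldsymbol\mu+\mathbf g+\xi\bar{\mathbf e},\qquad\boldsymbol\mu=\frac{p\,\mathbf x}{\|\mathbf r\|_2},\qquad\xi=\frac{(\|\mathbf u\|_2^2-p)\|\mathbf e\|_2+\langle\mathbf u,\mathbf v'\rangle}{\|\mathbf r\|_2}-\zeta. \tag{21}$$

If $\mathbf e=\mathbf 0$ and $\mathbf v'\ne\mathbf 0$, then $\mathbf h=\boldsymbol\mu+\mathbf g$ with $\mathbf g=\mathbf G^\top\mathbf v'/\|\mathbf v'\|_2$. In both cases define

$$E_i=1-e^{-\mu_i^2/4},\qquad Z_i=\psi(\mu_i+g_i)-E_i,\qquad\Delta_i=\psi(h_i)-\psi(\mu_i+g_i).$$

If $\mathbf e$ and $\mathbf v'$ both vanish, take all three columns to be zero. The first assertions of the lemma follow from (8) and the independence of the test matrices.

**(a)** Only columns with $\mathbf e\ne\mathbf 0$ contribute to $\mathbf\Delta$. Let $b=\omega\sqrt s\le\sqrt p/4$. Except with probability $6e^{-b^2/8}$,

$$\big|\|\mathbf u\|_2^2-p\big|\le b\sqrt p,\qquad|\langle\mathbf u,\mathbf v'\rangle|\le b\|\mathbf v'\|_2,\qquad|\zeta|\le b.$$

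By (13), these bounds hold for all signals with probability at least $1-n^{-4}$. They imply

$$\|\mathbf r\|_2^2\ge\tfrac12\big(p\|\mathbf e\|_2^2+\|\mathbf v'\|_2^2\big).$$

The numerator of the fraction defining $\xi$ has modulus at most $b(\sqrt p\|\mathbf e\|_2+\|\mathbf v'\|_2)\le2b\|\mathbf r\|_2$. Hence $|\xi|\le3b$. Since $\psi$ is $1$-Lipschitz, this column of $\mathbf\Delta$ has $\ell_1$ norm at most $3b\sqrt{2s}\le5\omega s$.

**(b)** Let the signal be live, and put $\sigma=\sigma_k(\mathbf x_{\Lambda^c})$. Because (16) holds and (5) fails, we have $\sigma>\nu$ and $0<\|\mathbf e\|_2\le500\sigma/\epsilon$. On the event above,

$$\|\mathbf r\|_2\le2\sqrt p\cdot\frac{500\sigma}\epsilon+\sqrt s\,\sigma\le2\sqrt s\,\sigma.$$

Each of the $k$ largest entries of $\mathbf x$ outside $\Lambda$ has modulus at least $\sigma/\sqrt s$. At these indices $|\mu_i|\ge p/(2s)\ge\lambda^{-5}/4$. Thus $E_i\ge\lambda^{-10}/128\ge\theta$. ∎

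## Appendix C. Proof of Lemma 4

By Hoeffding's inequality, (17) fails with probability at most $2e^{-\omega^2sT/q}\le2n^{-4}$.

Put $\ell=\log(en/d)$ and note that $d\ell\ge\log n$. Every row of a matrix in $\mathcal P_d$ is a convex combination of vectors $d^{-1}\mathbf 1_I$ with $|I|\le d$, where $\mathbf 1_I$ is the indicator of $I$. There are at most $e^{d\ell}$ such sets.

Fix $I$ and put $Y_t=d^{-1}\sum_{i\in I}Z_{it}$. Hoeffding's lemma gives $\mathbb Ee^{aY_t}\le e^{a^2/(4d)}$ for all real $a$. Taking $a=\pm2\omega d$, we obtain

$$\mathbb E\,e^{2\omega d(|Y_t|-\omega)_+}\le1+2e^{-\omega^2d}\le e^{\omega^2d/q}.$$

The last step uses $\omega^2d\ge\lambda$ and $2e^{-\lambda}\le1/q$. By independence and Markov's inequality,

$$\sum_t(|Y_t|-\omega)_+\le\omega T/q \tag{22}$$

except with probability $e^{-\omega^2dT/q}\le e^{-5d\ell}$. So (22) holds for all $I$ with probability at least $1-n^{-4}$.

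By convexity, (22) then holds for every row of $\mathbf{XZ}$ and every $\mathbf X\in\mathcal P_d$. Therefore

$$|\langle\mathbf M_i,(\mathbf{XZ})_i\rangle|\le\omega\|\mathbf M_i\|_1+\|\mathbf M\|_\infty\,\omega T/q.$$

Summing over $i$ and using $n/q=s$ gives (18).

For (19), fix $i$ and a set $I\not\ni i$ with $|I|\le d$. Given $\mathbf Z_i$, the quantity $d^{-1}\sum_{l\in I}\langle\mathbf Z_i,\mathbf Z_l\rangle$ is a sum of at most $dT$ independent centered terms. Each lies in an interval of length $2/d$. By Hoeffding's inequality and (14), its modulus exceeds $\omega T/q$ with probability at most

$$2e^{-\omega^2dT/(2q^2)}\le2e^{-6d\ell}.$$

A union bound over $i$ and $I$ gives failure probability at most $2n^{-4}$. Taking convex combinations and summing over $i$ proves (19). ∎

## Appendix D. Proof of Lemma 5 and Theorem 4

Lemma 3(a) and (17) give $|\langle\mathbf W-\mathbf E,\mathbf J\rangle|\le6\omega sT$. Hence $\mathbf E$ satisfies (11). Moreover, every $\mathbf D\in[0,1]^{n\times T}$ satisfying (11) obeys

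$$\|\mathbf D\|_1\le\langle\mathbf E,\mathbf J\rangle+2\eta sT\le2sT. \tag{23}$$

**Removing the noise from $F$.** Fix such a $\mathbf D$ and any $\mathbf X\in\mathcal P_d$. Put $\mathbf M=\mathbf E-\mathbf D+\mathbf\Delta$. Then $\mathbf W-\mathbf D=\mathbf M+\mathbf Z$, with $\|\mathbf M\|_\infty\le3$ and $\|\mathbf M\|_1\le4sT$. The objective in (9) equals

$$\langle\mathbf X,\mathbf{MM}^\top\rangle+2\langle\mathbf M,\mathbf{XZ}\rangle+\sum_{i\ne l}X_{il}\langle\mathbf Z_i,\mathbf Z_l\rangle+\sum_iX_{ii}\big(\|\mathbf Z_i\|_2^2-\|\mathbf W_i\|_2^2\big).$$

We treat the four terms in turn.

- The first differs from $\langle\mathbf X,(\mathbf E-\mathbf D)(\mathbf E-\mathbf D)^\top\rangle$ by $\langle\mathbf\Delta,\mathbf X(2\mathbf E-2\mathbf D+\mathbf\Delta)\rangle$. Multiplication by $\mathbf X$ does not increase $\|\cdot\|_\infty$, so this difference has modulus at most $4\|\mathbf\Delta\|_1\le20\omega sT$.
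- The second has modulus at most $14\omega sT$, by (18).
- The third has modulus at most $\omega sT$, by (19).
- For the fourth, $|Z_{it}^2-W_{it}^2|\le3|E_{it}+\Delta_{it}|$ and $X_{ii}\le1/d$. Its modulus is at most $6sT/d\le\omega sT$.

These bounds are uniform in $\mathbf D$ and $\mathbf X$, so they remain valid when $\mathbf D$ depends on the noise. We conclude that

$$\Big|F(\mathbf D)-\max_{\mathbf X\in\mathcal P_d,\ \mathbf X\succeq0}\big\langle\mathbf X,(\mathbf E-\mathbf D)(\mathbf E-\mathbf D)^\top\big\rangle\Big|\le36\omega sT\le\tfrac12\eta^2sT. \tag{24}$$

**Proof of Lemma 5(a).** By Lemma 3(b), at least $k\epsilon T/2\ge N$ pairs outside $\Lambda$ have $E_{it}\ge\theta$. Let $\mathbf Q$ be the indicator of $N$ of them, and let $\mathbf D=\mathbf E$. Then (10) and (11) hold, and (12) follows from (24).

**Proof of Lemma 5(b).** Let $(\mathbf D,\mathbf Q)$ be feasible, and let $\mathbf P$ be as in (6). The matrix $\mathbf P^2$ is positive semidefinite and belongs to $\mathcal P_d$. So (12) and (24) give $\|\mathbf P(\mathbf E-\mathbf D)\|_F^2\le2\eta^2sT$. Since $\|\mathbf B\|_F^2\le sT$, the Cauchy–Schwarz inequality yields

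$$\langle\mathbf E-\mathbf D,\mathbf{PB}\rangle\le\sqrt2\,\eta sT. \tag{25}$$

Because $\mathbf E$ vanishes on false pairs, $\langle\mathbf E,\mathbf J\rangle=\langle\mathbf E,\mathbf B\rangle$. Using (23), (25), (6) and $\|\mathbf E-\mathbf D\|_\infty\le1$, we find

$$\begin{aligned}\langle\mathbf D,\mathbf J-\mathbf B\rangle&\le\langle\mathbf E-\mathbf D,\mathbf B\rangle+2\eta sT\\&\le\langle\mathbf E-\mathbf D,\mathbf{PB}\rangle+\|\mathbf B-\mathbf{PB}\|_1+2\eta sT\\&\le5\eta sT.\end{aligned}$$

By (10), the mass $\phi$ of $\mathbf Q$ on false pairs is at most $5\eta sT/\theta=5\lambda^{-17}sT$.

The matrix $\mathbf Q$ has at least $N$ positive entries, so all selected pairs are new. Let $f$ of them be false, and let $\beta$ be the smallest selected value. Then $f\beta\le\phi$. The mass of $\mathbf Q$ on true pairs satisfies

$$N-\phi\le(N-f)+\beta sT,$$

so $f\le\phi+\beta sT$. Multiplying by $f\le sT$ gives $f^2\le2\phi sT\le10\lambda^{-17}(sT)^2$. Hence $f\le\lambda^{-8}sT$. ∎

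**Proof of Theorem 4.** For $\mathbf X$ and $\mathbf B'$ as in (20), Lemma 3(a) and (18) give

$$|\langle\mathbf W-\mathbf E,\mathbf{XB}'\rangle|\le\|\mathbf\Delta\|_1+|\langle\mathbf B',\mathbf{XZ}\rangle|\le7\omega sT.$$

Thus $\mathbf E$ satisfies (20). Taking $\mathbf X=\mathbf P$ and $\mathbf B'=\mathbf B$ shows that every $\mathbf D$ satisfying (20) obeys (25). These are the only two properties of (12) used above. So Lemma 5 holds for the modified algorithm without (19), which was the only use of (14). The proofs of Theorems 1 and 2 now apply unchanged. ∎

## Appendix E. Proof of Theorem 5

We use a channel capacity argument of the kind in [2].

Let $a$ divide $s$. Arrange the coordinates in an $a\times q$ array of cells, each containing $s/a$ coordinates. Every signal will be the indicator of one cell in each row, so the family is described by $aT$ labels in $[q]$. We use random labels with the property

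$$\Pr\{u\text{ specified labels take specified values}\}\le(e/q)^u\quad\text{for all }u. \tag{26}$$

We first show that, if such signals are hidden block $(K,s)$-sparse, a $\Gamma$-stable decoder forces

$$a\log q\le40s\log(81\Gamma). \tag{27}$$

Give the noise independent Gaussian entries of variance $s/(3200\Gamma^2)$. Since $m\le2s$, Markov's inequality shows that $\Gamma\nu_t>\sqrt s/4$ with probability at most $1/100$. With probability at least $24/25$, this happens for at most $T/4$ signals. Hence, with probability at least $1/2$, at least $T/4$ estimates have squared error at most $s/16$.

Round each row of each estimate to the nearest cell indicator. A wrong label costs squared error at least $s/(2a)$, so each of these estimates has at most $a/8$ wrong labels. Thus at least $aT/5$ labels are guessed correctly, with probability at least $1/2$.

By (26), a guess independent of the labels does this well with probability

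$$p_0\le2^{aT}(e/q)^{aT/5}\le q^{-aT/10},$$

where we used $q\ge10^4$. Each noiseless measurement has second moment $s$. So the mutual information $\mathcal I$ between the labels and the data $(\mathbf y_t,\mathbf\Phi_t)_{t\le T}$ satisfies

$$\mathcal I\le\frac{mT}2\log(1+3200\Gamma^2)\le sT\log(3201\Gamma^2).$$

Fano's inequality, in the form $\Pr\{\text{success}\}\log(1/p_0)\le\mathcal I+\log2$, now gives (27).

**(a)** Put $w=\lfloor1+\log K/\log q\rfloor$ and suppose that $T\le qw$. Take $a=s$. For each $j\in[w]$ and each row $i$, draw an independent uniform permutation $\pi_{j,i}$ of $[q]$. For $c\in[q]$, signal $(j,c)$ has label $\pi_{j,i}(c)$ in row $i$. Keep any fixed $T$ of these signals. Property (26) follows from $q!/(q-u)!\ge(q/e)^u$.

Group the coordinates $(i,b)$ according to the vector $(\pi_{j,i}^{-1}(b))_{j\le w}\in[q]^w$. Each support is a union of at most $q^{w-1}\le K$ of these groups, so the signals are hidden block $(K,s)$-sparse. But (27) with $a=s$ contradicts $q>(81\Gamma)^{40}$. The second inequality in (a) follows from $\lfloor x\rfloor\ge x/2$ for $x\ge1$.

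**(b)** Take $a=K$, let the cells be the blocks, and choose all labels independently and uniformly. Then (27) is the claim.

**(c)** Take $a=s$. Use $T$ copies of one signal with independent uniform labels, and $T$ copies of one noise vector distributed as above. With a common matrix, all measurement vectors coincide, so $\mathcal I\le s\log(3201\Gamma^2)$.

A uniformly chosen output gives at least $7s/8$ correct labels with probability at least $1/3-1/100>0.3$. An independent guess does so with probability at most $2^sq^{-7s/8}\le q^{-s/2}$. Fano's inequality gives $0.15\log q\le2\log(81\Gamma)$, which again contradicts the assumption on $q$. ∎
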